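\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\smallskip}
\newcommand{\p}{{\rm P}}
\newcommand{\sharpp}{{\rm \#P}}
\newcommand{\ph}{\varphi}
\newcommand{\wt}{{\rm wt}}
\newcommand{\val}{{\rm val}}
\newcommand{\pos}{{\rm pos}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\prob}[3]{\par\smallskip\noindent{\bf Name:} #1\par
\noindent{\bf Given:} #2\par\noindent{\bf Question:} #3\par\smallskip}

\begin{document}
\sloppy

\title{The Most Likely Winner Can Be Hard\\ Even When Majorities Are Transitive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kemeny winners and scores are easy to compute for dichotomous,
single-peaked, and single-crossing preferences. Kemeny scores describe the
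low-noise limit of another rule, which scores a candidate by its probability
of being the best in Mallows's model with dispersion $\ph$. We ask how much
of this easiness remains when $\ph$ is a fixed rational in $(0,1)$.
For electorates that are both single-peaked and single-crossing and have an
odd number of voters, we find a sharp threshold. The winner problem is in \p\
if $\ph\le 1/2$, and it is \sharpp-hard if $\ph>1/2$, although a Condorcet
winner always exists. With an even number of voters it is \sharpp-hard for
every $\ph$. For dichotomous preferences it is easy to rank all candidates by
score, but we show that even the score of the winner is \sharpp-hard. So score
can be harder than ranking. For dichotomous preferences we also give a
deterministic fully polynomial approximation scheme for the score. Our hardness
results are under Turing reductions.
\end{abstract}

\section{Introduction}

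One way to justify an election system is to view the votes as noisy reports of
a true ranking. In the model of Mallows~\cite{mal}, each pairwise disagreement
with the true ranking multiplies the probability of a vote by a
constant $\ph\in(0,1)$. Young~\cite{you} observed that the most likely ranking
is a Kemeny consensus, and that the candidate most likely to be the best need
not be at the top of it. To find that candidate, we should score each
candidate by the total probability of the rankings that put it first. We call
this the \emph{most likely winner} (ML) system. Kemeny scores are the exponents
with which ML scores decay as $\ph$ tends to~0.

Fitzsimmons and Hemaspaandra~\cite{fh} compared winner and score problems on
three domains that guarantee a transitive majority relation: dichotomous,
single-peaked, and single-crossing preferences. Kemeny winners are easy to find
on all three (see also~\cite{bbhh,zwi}). So are Kemeny scores, since the score
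problem reduces to the winner problem on every domain that is closed under
deleting candidates~\cite[Theorem~9]{fh}. We ask whether these two facts, that
transitivity makes the winner easy and that an easy winner makes the score
easy, remain true at a fixed positive level of noise. Both fail, as
Table~\ref{tbl} shows.

\begin{table}[h]
\centering\small
\begin{tabular}{l|ccc}
Preferences & Winner & Ranking & Score\\ \hline
dichotomous & \p & \p & \sharpp-hard\\
SPSC, even number of voters & \sharpp-hard & \sharpp-hard & \sharpp-hard\\
SPSC, odd number, $\ph>1/2$ & \sharpp-hard & \sharpp-hard & \sharpp-hard\\
SPSC, odd number, $\ph\le1/2$ & \p & open & \sharpp-hard
\end{tabular}
\caption{The ML system for fixed rational $\ph\in(0,1)$. SPSC means both
single-peaked and single-crossing. The entries also hold for each of these
two restrictions alone. For Kemeny, every entry is \p.}\label{tbl}
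\end{table}

Our main result is the threshold in the last two rows. With an odd number of
single-peaked voters, the majority relation is a total order, and it is the
unique Kemeny consensus. We show that it is nevertheless \sharpp-hard to find
the most likely winner whenever $\ph>1/2$. In Condorcet's terms, this is the
case in which a voter's pairwise judgments are correct with probability less
than $2/3$. The earlier lower bounds that we know of are for unrestricted
preferences. Procaccia, Reddi, and Shah~\cite{prs} showed NP-hardness, and
Azari Soufiani, Parkes, and Xia~\cite{apx} showed $\Theta_2^p$-hardness for
every fixed $\ph$. Both proofs inherit their hardness from Kemeny, and so they
say nothing about our domains. If the truth is allowed to be intransitive,
the problem is easy~\cite{apx,es}.

The first row strengthens the phenomenon that Fitzsimmons and Hemaspaandra
discovered. They showed that for dichotomous Young elections, in which scores
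are defined by deleting voters, the winner problem is easy and the score
problem is hard. In that example the score of a winner is just the number of
voters, and comparing two arbitrary candidates is $\Theta_2^p$-complete. For
dichotomous ML elections all comparisons are easy, and even the score of the
winner is hard. That approval winners are most likely winners is due to
Procaccia and Shah~\cite{ps}. Our results concern the probability that they
are in fact the best.

Our hardness results are about exact computation, and their proofs use
exponentially small differences between scores. For dichotomous preferences we
show that very high precision is needed, by giving an approximation scheme
whose running time is subpolynomial in the inverse of the error.

\section{Preliminaries}

An election $(C,V)$ consists of a set $C$ of $m$ candidates and a list $V$ of
votes, given one by one. We write $N(a,b)$ for the number of voters who strictly
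prefer $a$ to $b$, and $w(a,b)=N(a,b)-N(b,a)$ for the \emph{margin}. A Condorcet
winner has a positive margin against every other candidate.

A dichotomous vote prefers a set of approved candidates to all others and makes
no other strict comparisons. An election of total orders is single-peaked with
respect to an axis (an ordering of $C$) if no voter ranks the middle one of any
three candidates below the other two. It is single-crossing if the voters can
be ordered so that the preference on each pair changes at most once. We call it
\emph{SPSC} if it is both. Under either restriction, an election with an odd
number of voters has a Condorcet winner.

Throughout, $\ph=\alpha/\beta\in(0,1)$ is a fixed rational in lowest terms, and
constants and polynomial bounds may depend on it. For a total order $\sigma$ on
$C$, let $\dist(\sigma)=\sum_{a>_\sigma b}N(b,a)$. The \emph{ML score} of $p$ is
\[
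S(p)=\sum_{\sigma:\ p\text{ first}}\ph^{\dist(\sigma)}\Big/
\sum_\sigma\ph^{\dist(\sigma)}.
\]
This is the posterior probability that $p$ is first in the true ranking, under a
uniform prior. (For dichotomous votes, the model fixes the number of candidates
that each voter approves.)

\prob{MLScore}{An election, a candidate $p$, and a rational $\theta$ in
binary.}{Is $S(p)\ge\theta$?}
\prob{MLRanking}{An election and candidates $p$ and $p'$.}{Is $S(p)\ge S(p')$?}
\prob{MLWinner}{An election and a candidate $p$.}{Is $S(p)\ge S(c)$ for every
candidate $c$?}

An order \emph{reverses} the pair $\{a,b\}$ if $w(a,b)>0$ and it ranks $b$ above
$a$. Its \emph{weight} $\wt(\sigma)$ is the product of $\ph^{|w(a,b)|}$ over the
pairs that it reverses. This is proportional to $\ph^{\dist(\sigma)}$. So
$S(p)=Z(p)/Z$, where $Z(p)$ is the total weight of the orders with $p$ first and
$Z$ is the total weight of all orders.

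We use polynomial-time Turing reductions. If $W$ is the sum of the absolute
margins, then $\beta^WZ(p)$ is a \sharpp\ function. So all three problems are in
$\p^{\sharpp}$, and our lower bounds are tight. Clearly MLWinner reduces to
MLRanking. A rational with denominator at most $d$ can be recovered in
polynomial time, by continued fractions, from an approximation with error less
than $1/(2d^2)$. In particular, binary search with an oracle for MLScore gives
$S(p)$ exactly.

We reduce from two \sharpp-hard problems: counting the perfect matchings of a
bipartite graph~\cite{val}, and computing the number $e(Q)$ of linear extensions
of a partial order $Q$~\cite{bw}.

\section{Dichotomous Preferences}

Let $s_a$ be the number of voters who approve $a$, and let $\pos_\sigma(a)$ be the
number of candidates above $a$ in $\sigma$. Since $w(a,b)=s_a-s_b$, up to an
additive constant $\dist(\sigma)$ equals
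\[
-\tfrac12\sum_{a>_\sigma b}(s_a-s_b)
=-\tfrac12\sum_a s_a\bigl(m-1-2\pos_\sigma(a)\bigr).
\]
So it differs by a constant from $\sum_as_a\pos_\sigma(a)$. Define
$P_s(z)=\sum_\sigma z^{\sum_as_a\pos_\sigma(a)}$, and let $s-p$ be the vector $s$
without the entry for $p$. Then
\begin{equation}\label{eq:ratio}
S(p)=\ph^{\sum_{a\ne p}s_a}\,P_{s-p}(\ph)/P_s(\ph).
\end{equation}

The polynomial $P_s$ is the permanent of a Vandermonde matrix, and so it is a
specialization of a monomial symmetric polynomial. Curticapean, Limaye, and
Srinivasan~\cite{cls} proved algebraic hardness for certain families of such
polynomials. We need hardness of evaluation at powers of one fixed rational, and
we prove this directly.

\begin{theorem}\label{t:dich}
For dichotomous preferences, MLWinner and MLRanking are in \p\ and MLScore is
\sharpp-hard. Hardness holds even if every voter approves one candidate, the
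approval scores are distinct, and $p$ is the winner.
\end{theorem}

\begin{proofs}
Exchanging $p$ and $p'$ in an order $\sigma$ with $p'$ first changes its distance
by $(s_{p'}-s_p)\pos_\sigma(p)$. This exchange is a bijection onto the orders with
$p$ first. So $S(p)\ge S(p')$ if and only if $s_p\ge s_{p'}$.

Now suppose that we can compute the winner's score in the restricted elections.
Every vector $s$ of distinct nonnegative integers, given in unary, is the vector
of approval scores of such an election. By repeatedly deleting the winner and
using~(\ref{eq:ratio}), we can compute $P_s(\ph)$. Since
$P_{Ks}(\ph)=P_s(\ph^K)$, we can then find the whole polynomial $P_s$ by
interpolation. We use this to count perfect matchings.

Take a bipartite graph with $k$ edges and no isolated vertices, whose sides are
each numbered $1,\ldots,\nu$. Create the following $n=3k$ items, each with a vector.
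\begin{itemize}
\item For each left vertex $u$, one item $(1,u,0,1)$ and $\deg(u)-1$ items
$(1,u,0,0)$.
\item For each right vertex $v$, one item $(3,0,v,-1)$ and $\deg(v)-1$ items
$(3,0,v,0)$.
\item For each edge $uv$, one item $(-4,-u,-v,0)$.
\end{itemize}
By the first coordinate, no one or two items sum to zero, and a zero-sum triple
has one item of each kind. So it consists of an edge and an item for each
endpoint, and the last coordinates of these two items are both zero or both
nonzero. In a partition into zero-sum triples, the edges in triples of the latter
kind form a perfect matching. Hence the number $T$ of such partitions is the
number of perfect matchings times $\prod_x(\deg(x)-1)!$, where $x$ ranges over
all vertices.

Let $b=13\nu$, encode $(c_0,c_1,c_2,c_3)$ as $\sum_ic_ib^i$, and let
$a_1,\ldots,a_n$ be the codes of the items. Choose a prime $M$ with
$b^4\le M\le2b^4$. The coordinates of a sum of at most three vectors have
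absolute value less than $b$. So such a sum is zero if and only if its code is
divisible by $M$.

For each $m\in\{M,2M,\ldots,(k+1)M\}$, put $a_i=0$ for $n<i\le m$, and put
$s_i=(a_i\bmod M)+iM$. These numbers are distinct and polynomially bounded. Let
$\omega$ be a primitive $M$th root of unity. By M\"obius inversion on the lattice
of set partitions~\cite{rot},
\[
\frac{P_s(\omega)}{(m-n)!}
=\sum_{h}\omega^{\sum_{i\le n}a_ih(i)}
=\sum_{\Pi}\prod_{J\in\Pi}\Bigl((-1)^{|J|-1}(|J|-1)!
\sum_{j=0}^{m-1}\omega^{j\sum_{i\in J}a_i}\Bigr),
\]
where $h$ ranges over the injections from $\{1,\ldots,n\}$ to $\{0,\ldots,m-1\}$,
and $\Pi$ ranges over the partitions of $\{1,\ldots,n\}$. The innermost sum is $m$
if $M$ divides $\sum_{i\in J}a_i$, and it is 0 otherwise. So only partitions whose
parts all have size at least three contribute. The right-hand side is therefore
the value at $m$ of one fixed integer polynomial of degree at most $k$, in which
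the coefficient of $m^k$ is $2^kT$.

Since $P_s(\omega)$ is rational, it is the remainder of $P_s$ modulo the minimal
polynomial $1+z+\cdots+z^{M-1}$ of $\omega$. We compute it for all $k+1$ values of
$m$, and interpolate to get $T$.
\end{proofs}

In contrast, the score can be approximated very quickly.

\begin{theorem}\label{t:approx}
For dichotomous preferences, $S(p)$ can be computed deterministically with
relative error at most $\varepsilon\in(0,1)$ in time
$2^{O(\sqrt{\log(1/\varepsilon)})}$ times a polynomial in the input size.
\end{theorem}

\begin{proofs}
By~(\ref{eq:ratio}), it suffices to approximate $P_s(\ph)$ from below within a
factor $1-\varepsilon/2$. Define the \emph{deficit} of a set of $i$ candidates as
the largest total approval score of any $i$ candidates, minus the total score of
the set. Let $\delta_i(\sigma)$ be the deficit of the top $i$ candidates of
$\sigma$. Up to an additive constant, $\sum_as_a\pos_\sigma(a)$ equals
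$\sum_i\delta_i(\sigma)$.

We first show that orders with a large deficit contribute little. Suppose that
$\delta_i(\sigma)>L\ge0$, and let $A$ be the set of the top $i$ candidates. Among
the $i$-sets of deficit 0, choose $A^*$ to have the largest intersection with $A$.
Then each member of $A^*-A$ has a strictly higher score than each member of
$A-A^*$. Let $d=|A-A^*|$. For $1\le j\le d$, exchange the $j$th lowest-ranked
member of $A-A^*$ with the $j$th highest-ranked member of $A^*-A$. Their positions
differ by at least $2j-1$. The $d$ score differences are positive integers with
sum $\delta_i(\sigma)$. So the distance drops by at least
$\delta_i(\sigma)+d(d-1)$. For given $i$ and $d$, each order is obtained from at
most $m^{2d}$ orders $\sigma$. Hence the orders with some $\delta_i>L$ make up at
most a fraction
\[
m\,\ph^L\sum_{d=1}^m m^{2d}\ph^{d(d-1)}\le\ph^L\,2^{O(\log^2m)}
\]
of $P_s(\ph)$. Choose the least $L$ that makes the left-hand side at most
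$\varepsilon/2$. Then $L=O(1+\log(1/\varepsilon)+\log^2m)$.

Next we count the multisets of scores of the $i$-sets $A$ with deficit at most
$L$. For $t\ge1$, let $g_t$ be the number of scores that are at least $t$ in an
$i$-set of deficit 0, minus the corresponding number for $A$. These nonnegative
integers determine the multiset, and they sum to the deficit. Let $s^*$ be the
$i$th largest score. For $t\le s^*$, $g_t$ counts the members of $A$ with score
below $t$, and so it is nondecreasing. For $t>s^*$, it counts the nonmembers with
score at least $t$, and so it is nonincreasing. Thus the multiset is determined by
two integer partitions of size at most $L$. There are $2^{O(\sqrt L)}$ such
pairs~\cite{hr}.

We now sum over the orders with all $\delta_i\le L$ by dynamic programming. For
each $i$ and each multiset of deficit at most $L$, we store the total contribution
of the retained prefixes with that multiset. Appending a score $t$ at position $i$
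multiplies this by $\ph^{ti}$ and by the number of unused candidates with score
$t$. The number of states is
$2^{O(\sqrt{\log(1/\varepsilon)})}m^{O(1)}$.
\end{proofs}

\section{Single-Peaked and Single-Crossing Preferences}

There are two obstacles to proving hardness on these domains. The first is that
the margins are monotone along the axis, which leaves no room for an arbitrary
partial order. We will encode the partial order in the residues of the margins
modulo a prime. The second is that a winner oracle tells us little unless two
candidates are almost tied. We will attach candidates at the ends of the axis to
create such a tie, and then use the oracle to measure where it breaks.

\subsection{Tables of Margins}

A \emph{table} on the axis $c_1,\ldots,c_m$ assigns margins
$w(a,b)=-w(b,a)\in\mathbb Z\cup\{\pm\infty\}$ to the pairs of candidates so that
\begin{equation}\label{eq:mono}
w(c_i,c_j)\le w(c_i,c_k)\le w(c_j,c_k)\qquad\text{for all }i<j<k.
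\end{equation}
Conditions of this kind on single-peaked margins are known (see~\cite{sw}). Finite
entries are written in unary. A table is \emph{even} (\emph{odd}) if all its finite
entries are even (odd). A pair with an infinite margin is \emph{frozen}. Weights
and scores are defined as before, with $\ph^\infty=0$. If $W$ is the sum of the
finite absolute margins, then every weight is a multiple of $\beta^{-W}$.

By the \emph{even (odd) oracle} we mean MLWinner restricted to SPSC elections with
an even (odd) number of voters.

\begin{lemma}\label{l:real}
Given an even (odd) table without frozen pairs, we can construct in polynomial
time an SPSC election with these margins and an even (odd) number of voters. Given
any even (odd) table, we can find a candidate that maximizes $Z(c)$ in polynomial
time with the even (odd) oracle.
\end{lemma}

\begin{proofs}
Choose a positive $n$ of the right parity that bounds all absolute margins. For
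each $\theta\in\{-n+1,-n+3,\ldots,n-1\}$, create a voter who, for $i<j$, prefers
$c_i$ to $c_j$ if $w(c_i,c_j)>\theta$, and $c_j$ to $c_i$ otherwise.
By~(\ref{eq:mono}), this voter ranks each triple $i<j<k$ as one of
\[
c_k>c_j>c_i,\qquad c_j>c_k>c_i,\qquad c_j>c_i>c_k,\qquad c_i>c_j>c_k.
\]
So the vote is a single-peaked total order. The votes are single-crossing in the
order of $\theta$, and exactly $(n+w(c_i,c_j))/2$ of them prefer $c_i$ to $c_j$.

For the second claim, replace $\pm\infty$ by $\pm\Lambda$, where $\Lambda>W$ has the
right parity and $m!\,\ph^\Lambda<\beta^{-W}$. A polynomially bounded $\Lambda$
suffices. This increases each $Z(c)$ by less than $\beta^{-W}$. So every winner of
the resulting election maximizes $Z(c)$ in the original table.
\end{proofs}

In any table, the vote defined by $\theta=1/2$ has weight 1. So $Z\ge1$, and
scores are well defined.

The next lemma lets us impose arbitrary requirements on the frozen pairs, even
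requirements that contradict the majority.

\begin{lemma}\label{l:thaw}
Let $F$ be a table on $m\ge2$ candidates whose finite entries have absolute value
at most 1. Let $\Gamma$ be a set of requirements ``$a$ above $b$,'' each on a
different frozen pair. In polynomial time we can compute an integer $\Delta$ and
odd positive integers $n_f$ for the frozen pairs $f$, all polynomially bounded in
$m$, with the following properties.
\begin{enumerate}
\item For every integer $K\ge1$, replacing $\pm\infty$ by $\pm Kn_f$ on each frozen
pair $f$ gives a table $F_K$.
\item Let $E(\sigma)$ be the sum of $n_f$ over the frozen pairs that $\sigma$
reverses. Let $u_\sigma$ and $v_\sigma$ be any rationals with
$\sum_{\sigma\text{ obeys }\Gamma}v_\sigma\ne0$. Given only the values of
\[
R(K)=\sum_\sigma u_\sigma\ph^{KE(\sigma)}\Big/\sum_\sigma v_\sigma\ph^{KE(\sigma)}
\]
at $2\Delta+1$ positive integers $K$ (in unary) where the denominator is nonzero,
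we can compute
$\sum_{\sigma\text{ obeys }\Gamma}u_\sigma/\sum_{\sigma\text{ obeys }\Gamma}v_\sigma$
in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proofs}
Let $M$ be the least prime greater than $2m^2+1$. Consider a frozen pair
$f=\{c_i,c_j\}$ with $i<j$. Put $h=i+j$ if $w(c_i,c_j)=\infty$, and $h=2m-i-j$
otherwise. Let $n_f$ be the odd integer in $[2Mh,2M(h+1))$ whose residue modulo
$M$ is $1$ if $\Gamma$ forbids reversing $f$, is $-1$ if $\Gamma$ requires reversing
$f$, and is $0$ otherwise. The new entries exceed 1 in absolute value, and those of
each sign increase with $i+j$. So~(\ref{eq:mono}) still holds.

Let $\kappa$ be the number of pairs with residue $-1$. Then $\kappa+E(\sigma)$ is
congruent modulo $M$ to the number of requirements that $\sigma$ violates. Put
\[
G(z)=\sum_\sigma u_\sigma z^{\kappa+E(\sigma)},\qquad
H(z)=\sum_\sigma v_\sigma z^{\kappa+E(\sigma)}.
\]
These have degree at most $\Delta=\kappa+\sum_fn_f$. Their remainders $\bar G$ and
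$\bar H$ modulo $z^M-1$ have degree at most $m^2$. We have $\bar H(0)\ne0$, and we
want $\bar G(0)/\bar H(0)$.

Solve a linear system to find polynomials $G_1,H_1$ of degree at most $\Delta$, not
both zero, with $G_1(\ph^K)=R(K)H_1(\ph^K)$ for all the given $K$. Then
$G_1H-GH_1$ has $2\Delta+1$ roots and degree at most $2\Delta$, so $G_1/H_1=G/H$.
Cancel common factors, so that $H_1$ divides $H$.

Let $\omega$ be a primitive $M$th root of unity. It has degree $M-1>2m^2$ over
$\mathbb Q$, so $H(\omega)=\bar H(\omega)\ne0$. Thus we can compute
\[
\xi=G_1(\omega)/H_1(\omega)=\bar G(\omega)/\bar H(\omega)
\]
in $\mathbb Q(\omega)$. Solve a second linear system to find rational polynomials
$G_2,H_2$ of degree at most $m^2$, not both zero, with
$G_2(\omega)=\xi H_2(\omega)$. Then $G_2\bar H-\bar GH_2$ vanishes at $\omega$ and
has degree less than $M-1$, so it is zero. Reduce $G_2/H_2$ to lowest terms and
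evaluate it at 0.
\end{proofs}

\subsection{The Score Problem}

\begin{theorem}\label{t:score}
MLScore for SPSC elections is \sharpp-hard, for either parity of the number of
voters. This holds even if $p$ is the leftmost candidate, each candidate beats all
candidates to its right, and $S(p)\ge1-1/(4m)$.
\end{theorem}

\begin{proofs}
Let $Q$ be a partial order on $c_1,\ldots,c_m$, where $m\ge2$ and
$c_1>\cdots>c_m$ is a linear extension. Apply Lemma~\ref{l:thaw} to the table with
$w(c_i,c_j)=\infty$ for all $i<j$, and let $\Gamma$ consist of the relations of $Q$.
Let $v_\sigma=1$, and let $u_\sigma$ be 1 if $c_1$ is first and 0 otherwise. Then
$R(K)$ is the score of $c_1$ in $F_K$, and $F_K$ has the parity of $K$.

Use the first $2\Delta+1$ values of $K$ of the desired parity with
$m!\,\ph^K\le1/(4m)$. The order $c_1>\cdots>c_m$ has weight 1 and every other order
has weight at most $\ph^K$, so $S(c_1)\ge1-1/(4m)$. By Lemmas~\ref{l:real}
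and~\ref{l:thaw}, the score oracle gives us $e(Q-c_1)/e(Q)$. Repeating this for
$Q-c_1$, and so on, and multiplying the results gives $1/e(Q)$.
\end{proofs}

\subsection{Measuring with a Winner Oracle}

A \emph{two-chain table} has an axis $\ell_g,\ldots,\ell_1,r_1,\ldots,r_h$ with
$g,h\ge1$, and has $w(\ell_i,\ell_j)=\infty$ and $w(r_i,r_j)=\infty$ for $i<j$. We call
the $\ell_i$ the left candidates and the $r_j$ the right candidates. Only $\ell_1$
and $r_1$ can have a positive score. The \emph{value} of the table is
$\val=S(\ell_1)$, and its \emph{inner margin} is $w(\ell_1,r_1)$. Mirroring the axis
replaces $\val$ by $1-\val$ and negates the inner margin.

Let $F$ be any table with at least two candidates, with leftmost candidate $x$ and
rightmost candidate $y$. Call $w(x,y)$ its \emph{outer margin}. Let $T$ be a
two-chain table whose inner margin is at least the outer margin of $F$. We
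\emph{glue} $T$ to $F$ at $x$, obtaining $F\circ T$, as follows. Identify the
candidate $\ell_1$ of $T$ with $x$. Put the other left candidates of $T$ to the left
of $F$, and the right candidates of $T$ to the right of $F$. Give each candidate of
$F-x$ margin $\infty$ against each candidate of $T-x$. Gluing at $y$ is the mirror
image of this operation.

For a candidate $c$ of $F$ and $\tau\in[0,1]$, define, using the weights of $F$,
\[
Z_\tau(c)=\sum_{\sigma:\ c\text{ first},\ x\text{ last}}\wt(\sigma)
\;+\;\tau\sum_{\sigma:\ c\text{ first},\ x\text{ not last}}\wt(\sigma).
\]

\begin{lemma}\label{l:glue}
$F\circ T$ is a table, and it is a two-chain table if $F$ is. In $F\circ T$, the
scores of the candidates $c$ of $F$ are proportional to $Z_{\val(T)}(c)$, and all
other scores are 0.
\end{lemma}

\begin{proofs}
We check~(\ref{eq:mono}) for a triple $a,b,c$, in axis order, that meets both $F-x$
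and $T-x$. If $c$ is in $F-x$, then $a$ is to the left of $x$ and
$w(a,b)=w(a,c)=-\infty$. If $a$ is in $F-x$, then $c$ is to the right of $y$ and
$w(a,c)=w(b,c)=\infty$. Otherwise only $b$ is in $F-x$, and $w(b,c)=\infty$. In this
case either $w(a,b)=-\infty$, or $a=x$ and $w(x,b)\le w(x,y)\le w(x,c)$ by the
assumption on the inner margin. The claim about two-chain tables is immediate.

An order of positive weight ranks all of $F-x$ above all of $T-x$. Such orders
correspond bijectively to pairs of positive-weight orders, $\sigma$ on $F$ and
$\sigma'$ on $T$, in which $x$ is last in $\sigma$ or first in $\sigma'$. The weights
multiply, and the first candidate is that of $\sigma$. If $x$ is last in $\sigma$,
every $\sigma'$ is allowed. Otherwise the allowed $\sigma'$ make up a fraction
$\val(T)$ of the total weight of $T$.
\end{proofs}

We now build two-chain tables with almost any desired value. The construction is a
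weighted relative of the encoding of continued fractions by partial orders of width
two~\cite{ks,cp}.

For integers $k,\mu\ge0$, the \emph{block} $B_{k,\mu}$ is the two-chain table on
$\ell_{k+1},\ldots,\ell_1,r_1$ with all $w(\ell_i,r_1)=-\mu$. Its inner and outer
margins are $-\mu$. Placing $r_1$ below exactly $j$ left candidates has weight
$\ph^{\mu j}$. So by Lemma~\ref{l:glue},
\begin{equation}\label{eq:block}
\val(B_{k,\mu}\circ T)=\frac{\rho}{1+\rho},\quad\text{where}\quad
\rho=\sum_{j=1}^k\ph^{\mu j}+\ph^{\mu(k+1)}\,\val(T).
\end{equation}

\begin{lemma}\label{l:ruler}
Given a rational $t\in[0,1]$ and a rational $\varepsilon>0$ in binary, we can
construct in polynomial time a two-chain table $T$ with
$|\val(T)-t|\le\varepsilon$ of either of the following kinds.
\begin{enumerate}
\item An odd table with inner margin $\pm1$, provided that $\ph>1/2$.
\item An even table, whose inner margin is nonnegative if $t\ge1/2$.
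\end{enumerate}
\end{lemma}

\begin{proofs}
One \emph{step} takes a target $t$ and chooses a block and a new target
$t'\in[0,1]$, such that gluing a table of value $t'$ to the block would give value
$t$. We describe the step for $t\le1/2$, with $\rho=t/(1-t)\le1$. For $t>1/2$ we use
the mirror image: we apply the step to $1-t$, mirror the block and the gluing, and
replace $t'$ by $1-t'$.

In the odd case, choose $k\ge0$ with
$\sum_{j=1}^k\ph^j\le\rho<\sum_{j=1}^{k+1}\ph^j$. Since $\ph/(1-\ph)>1$, such a $k$
exists and is bounded by a constant. Use $B_{k,1}$ and
\begin{equation}\label{eq:step}
t'=\Bigl(\rho-\sum_{j=1}^k\ph^j\Bigr)\Big/\ph^{k+1}.
\end{equation}
In the even case, use $B_{0,2}$ and $t'=\rho/\ph^2$ if $\rho<\ph^2$. Otherwise use
$B_{0,0}$ and $t'=\rho$.

After $N$ steps, take a two-candidate table with margin 1 in the odd case and 0 in
the even case. Glue it to the last block, glue the result to the previous block,
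and so on. By symmetry, we need only check that gluing to an unmirrored block is
allowed. In the odd case all inner margins are $\pm1$, so it is. In the even case
they are $0$ or $\pm2$, so the only possible problem is an inner margin $-2$ after
$B_{0,0}$. But after $B_{0,0}$ we have $t'\ge\ph^2$, whereas an inner margin $-2$
requires $t'/(1-t')<\ph^2$. The same condition shows that the inner margin is
nonnegative if $t\ge1/2$.

It remains to bound the error. For $\tilde\rho\ge0$ we have
\[
\Bigl|\frac{\rho}{1+\rho}-\frac{\tilde\rho}{1+\tilde\rho}\Bigr|
\le\frac{|\rho-\tilde\rho|}{1+\rho}.
\]
So by~(\ref{eq:block}), each gluing multiplies the error by at most
$\max(\ph,1/(1+\ph^2))<1$. Thus $N=O(1+|\log\varepsilon|)$ steps suffice. Each step
adds $O(1)$ candidates to the table and $O(1)$ bits to the target.
\end{proofs}

\begin{example}\normalfont
Let $\ph=2/3$ and $t=1/2$ in the odd case. Since $1=\ph+\frac34\ph^2$, the first block
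is $B_{1,1}$ and the next target is $3/4$. For $1-3/4$ we get
$\rho=1/3=\frac12\ph$, so the second block is the mirror image of $B_{0,1}$ and the
target returns to $1/2$. Alternating these two blocks gives tables with no majority
ties in which $\ell_1$ and $r_1$ have exponentially close scores.
\end{example}

\begin{lemma}\label{l:measure}
Let $F$ be an even table with outer margin 0 and let $I=[1/2,1]$. Alternatively, let
$\ph>1/2$, let $F$ be an odd table with outer margin $-1$, and let $I=[0,1]$. Let $p$
and $p'$ be candidates such that
\begin{enumerate}
\item for all $\tau\in[0,1]$, no candidate other than $p$ and $p'$ maximizes
$Z_\tau$, and
\item the affine function $Z_\tau(p)-Z_\tau(p')$ has positive slope and a root
$\tau^*\in I$.
\end{enumerate}
Given $F$, $p$, and $p'$, we can compute $\tau^*$ in polynomial time with the oracle of
the same parity as $F$.
\end{lemma}

\begin{proofs}
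For a rational $t\in I$, take $T$ from Lemma~\ref{l:ruler}. It can be glued to $F$. By
Lemmas~\ref{l:real} and~\ref{l:glue}, we can find a maximizer of $Z_{\val(T)}$. If it
is $p$, then $\tau^*\le t+\varepsilon$. If it is $p'$, then $\tau^*\ge t-\varepsilon$. So
bisection of $I$ finds $\tau^*$ within $2\varepsilon$ in $O(\log(1/\varepsilon))$ rounds.
The denominator of $\tau^*$ is at most $m!\,\beta^W$, so polynomially many bits suffice
to recover it exactly.
\end{proofs}

\subsection{An Even Number of Voters}

\begin{theorem}\label{t:even}
For every fixed rational $\ph\in(0,1)$, MLWinner is \sharpp-hard for SPSC elections
with an even number of voters.
\end{theorem}

\begin{proofs}
Let $A$ be one of the even tables from the proof of Theorem~\ref{t:score}, with its
axis renamed $r_1,\ldots,r_g$. Write $S_A$ for its scores. It suffices to compute
$s=S_A(r_1)$, and we know that $s\ge1-1/(4g)$.

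Form $F$ by adding $\ell_g,\ldots,\ell_1$ on the left, with $w(\ell_i,\ell_j)=\infty$ for
$i<j$ and all $w(\ell_i,r_j)=0$. Since $w(r_i,r_j)>0$ for $i<j$, this is a table. It is
even and has outer margin 0.

An order of positive weight consists of an order of $A$, which determines the weight,
and a pattern that interleaves $g$ left with $g$ right positions. The number of
patterns with given first and last sides is $\binom{2g-2}{g-2}$ if the sides are the
same, and $\binom{2g-2}{g-1}$ if they differ. These numbers are in the ratio
$(g-1):g$. So, up to a common positive factor,
\[
Z_\tau(\ell_1)=g-1+g\tau,\qquad Z_\tau(r_j)=S_A(r_j)\bigl(g+(g-1)\tau\bigr),
\]
and $Z_\tau(\ell_i)=0$ for $i>1$. Since $s>1/2$, only $\ell_1$ and $r_1$ can be
maximizers. The difference $Z_\tau(\ell_1)-Z_\tau(r_1)$ has positive slope. It equals
$(2g-1)(1-s)\ge0$ at $\tau=1$, and it equals $\bigl((3g-1)(1-s)-1\bigr)/2<0$ at
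$\tau=1/2$. So Lemma~\ref{l:measure} gives us its root $\tau^*$, and
$s=(g-1+g\tau^*)/(g+(g-1)\tau^*)$.
\end{proofs}

The trichotomous votes $(a>b>\cdots)$ and $(\cdots>a>b)$, where the dots stand for all
other candidates tied, together add 2 to $w(a,b)$ and change no other
margin (cf.~\cite{mcg}). So MLWinner is also \sharpp-hard for trichotomous
preferences. As in Young elections~\cite{fh}, the winner problem becomes hard when
ballots get a third level.

\subsection{An Odd Number of Voters}

The previous proof started from a large set of majority ties. With an odd number of
voters there are none. Instead we create a near-tie of scores by the steps of
Lemma~\ref{l:ruler}, and we encode the partial order in the frozen pairs of that same
table.

\begin{theorem}\label{t:odd}
Fix a rational $\ph\in(0,1)$, and consider elections with an odd number of voters. If
$\ph\le1/2$, then MLWinner is in \p\ for single-peaked preferences and for
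single-crossing preferences. If $\ph>1/2$, then MLWinner is \sharpp-hard even for SPSC
elections.
\end{theorem}

\begin{proofs}
Let $\ph\le1/2$, let $p$ be the Condorcet winner, and let $c\ne p$. In an order with $c$
first and $j$ candidates above $p$, moving $p$ to the top multiplies the weight by at
least $\ph^{-j}$. For each $j$ this map is injective. So
$Z(c)\le(\ph+\cdots+\ph^{m-1})Z(p)<Z(p)$, and $p$ is the unique winner.

Now let $\ph>1/2$. Let $Q$ be a partial order on $g\ge2$ elements, and let $q$ be a
minimal element. As in Theorem~\ref{t:score}, it suffices to compute $e(Q-q)/e(Q)$
with the odd oracle.

\smallskip\noindent\emph{The targets.}
Run the odd steps of Lemma~\ref{l:ruler} from $t_0=1/2$. Step $i$ produces a block
$B^i$ and a target $t_i$. We claim that $0<t_i<1$ for all $i$.

Since $\ph>1/2$, its numerator $\alpha$ has a prime factor $\pi$, and $\ph$ has positive
$\pi$-adic valuation. In the first step $\rho=1$, which has valuation 0. Whenever
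$\rho$ has valuation 0, the number $t'$ in~(\ref{eq:step}) has negative valuation. So
$t'\notin\{0,1\}$, and $1-t'$ has the same valuation as $t'$. The next $\rho$ is
$t'/(1-t')$ or its inverse, so it again has valuation 0. This proves the claim. Since
$t_i$ has $O(i)$ bits, both $t_i$ and $1-t_i$ are at least $2^{-O(i)}$.

When the blocks are glued, each passes one candidate on to the next, where it is the
innermost left or right candidate. A left candidate is passed on again only if that
next block is the unmirrored $B_{0,1}$. Such a step multiplies the target by at least
$1/\ph$. So only $O(i)$ such steps can follow step $i$ consecutively. The same holds
for right candidates, with $1-t_i$ in place of $t_i$. Hence there is an integer
constant $\gamma$ such that no candidate of $B^i$ occurs in a block after
$B^{\gamma i}$.

\smallskip\noindent\emph{The table.}
Let $N_0=2g+c_0$ for a sufficiently large constant $c_0$, let $N=\gamma^2N_0+1$, and
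let
\[
F=B^1\circ(B^2\circ(\cdots\circ B^N)).
\]
This is a two-chain table with $O(g)$ candidates. Its finite margins are $\pm1$, and
they occur only within blocks. By mirroring everything if necessary, we may assume
that $B^N$ is unmirrored. The two ends $x$ and $y$ of the axis belong to $B^N$, and the
outer margin is $-1$.

Let $D(\tau)=Z_\tau(\ell_1)-Z_\tau(r_1)$ in $F$. Gluing a table $T$ to $F$ gives the same
result as gluing $T$ to $B^N$ and then attaching the earlier blocks, since in both
cases every candidate of $F-x$ has margin $\infty$ against every candidate of $T-x$.
The map~(\ref{eq:block}) and its mirror image are strictly increasing, and the map
for $B^i$ sends $t_i$ to $t_{i-1}$. So for odd $T$ with inner margin $\pm1$, the numbers
$D(\val(T))$, $\val(F\circ T)-1/2$, and $\val(T)-t_N$ have the same sign. Since
$0<t_N<1$, Lemma~\ref{l:ruler} gives such tables with values on both sides of $t_N$. As
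$D$ is affine, it follows that
\begin{equation}\label{eq:sign}
D(0)<0<D(1).
\end{equation}

\smallskip\noindent\emph{The requirements.}
Call a candidate \emph{early} if it occurs in one of the first $N_0$ blocks. There are
at least $N_0$ early candidates. They include $\ell_1$ and $r_1$, and, since
$N_0>\gamma$, also $\ell_2$. By the choice of $N$, neither $x$ nor $y$ occurs in a block
that contains an early candidate. Only $O(1)$ candidates occur in blocks that contain
$r_1$. So we can choose $g-1$ early candidates, all left or all right, that are
different from $\ell_1$ and $\ell_2$ and occur in no block that contains $r_1$. Let $X$
consist of these candidates and $x$. All pairs within $X\cup\{r_1\}$ are frozen. Identify
the elements of $Q$ with $X$ so that $q$ is $x$.

List the candidates outside $X$ as follows. First list the left ones, beginning with
$\ell_1$ and ending with $\ell_2$. Then list the right ones, beginning with $y$ and ending
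with $r_1$. Any two consecutive candidates in this list form a frozen pair. Let $\Gamma$
require that
\begin{itemize}
\item each candidate in the list is above the next,
\item $r_1$ is above every member of $X$, and
\item the relations of $Q$ hold on $X$.
\end{itemize}
An order obeys $\Gamma$ if and only if it consists of the list followed by a linear
extension of $Q$.

\smallskip\noindent\emph{The queries.}
Apply Lemma~\ref{l:thaw} to $F$ and $\Gamma$. Let $m$ and $W$ refer to $F$, and take the
first $2\Delta+1$ odd values of $K$ with $m!\,\ph^K<\beta^{-W}$. Each $F_K$ is an odd table
with outer margin $-1$. Passing from $F$ to $F_K$ increases each $Z_\tau(c)$ by a
nonnegative amount less than $\beta^{-W}$.

In $F$, both $D(0)$ and $D(1)$ are multiples of $\beta^{-W}$. So~(\ref{eq:sign}) also holds
for the corresponding function $D_K$ of $F_K$. Moreover, in $F$ we have
$Z_\tau(r_1)\ge Z_0(r_1)\ge\beta^{-W}$, and $Z_\tau(c)=0$ for $c\ne\ell_1,r_1$. So only $\ell_1$
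and $r_1$ can maximize $Z_\tau$ in $F_K$. By Lemma~\ref{l:measure}, we can compute the root
$\tau^*\in(0,1)$ of $D_K$, and with it
\[
D_K(0)/D_K(1)=-\tau^*/(1-\tau^*).
\]

Let $\wt_0(\sigma)$ be the product of the factors $\ph$ for the nonfrozen pairs of $F$ that
$\sigma$ reverses. The weight of $\sigma$ in $F_K$ is $\wt_0(\sigma)\ph^{KE(\sigma)}$. Let
$v_\sigma$ be $\wt_0(\sigma)$ if $\ell_1$ is first, $-\wt_0(\sigma)$ if $r_1$ is first, and 0
otherwise. Let $u_\sigma$ be $v_\sigma$ if $x$ is last, and 0 otherwise. Then
$R(K)=D_K(0)/D_K(1)$. The orders that obey $\Gamma$ begin with $\ell_1$ and differ only
on pairs within $X$, which are frozen. So they all have the same positive $v_\sigma$.
There are $e(Q)$ of them, and $e(Q-q)$ of them end with $x$. Lemma~\ref{l:thaw}
therefore gives us $e(Q-q)/e(Q)$.
\end{proofs}

For $\ph\le1/2$ and an odd number of single-peaked voters, Theorems~\ref{t:score}
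and~\ref{t:odd} give an easy winner problem with a hard score problem. So this behavior
does not depend on having ties in the votes.

\section{Future Work}

One entry of Table~\ref{tbl} remains open, namely MLRanking for an odd number of
single-peaked or single-crossing voters when $\ph\le1/2$. Our proof does not apply there,
since the odd case of Lemma~\ref{l:ruler} uses $\ph>1/2$.

We also do not know whether our hard winner problems are complete for PP under many-one
reductions, or whether they stay hard for one-dimensional Euclidean preferences. Finally,
it would be useful to extend the approximation scheme of Theorem~\ref{t:approx} to
single-peaked and single-crossing preferences.

\end{document}
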